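# Oracle Bandwidth Matrices for Local Linear Regression: Worst-Case Rates When the Hessian Has Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formulas of Ruppert and Wand suggest that local linear regression with well-chosen bandwidth matrices behaves as if there were only $r$ predictors when the Hessian of the regression function has rank at most $r$. We show that this is false in the worst case. Take a uniform design on a cube in $\mathbb R^d$ and a spherical, radially nonincreasing kernel of compact support, and let an oracle choose the best bandwidth matrix at each point of a central subcube. Over functions with bounded second derivatives whose Hessian has rank at most $r$ throughout $\mathbb R^d$, the effective dimension is of order $\min(d,r^2)$. For $r=2<d$, the worst-case conditional mean integrated squared error is of order exactly $n^{-4/7}$. If the rank condition is imposed only on the cube, the effective dimension is still $O(r^3)$, whatever $d$ may be. The upper bounds rest on a theorem giving a large flat piece through every point of the graph. The lower bound already holds for functions that depend locally on at most $r$ coordinates, which another estimator recovers at the rate $n^{-4/(4+r)}$. Thus, for $2\le r<d$, no choice of bandwidth matrices based on the regression function and the design makes local linear regression rate optimal for that class.

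*Key words and phrases.* Bandwidth matrix, certificate complexity, curse of dimensionality, developable hypersurface, local linear regression.

## 1. Introduction

Local regression is attractive because it requires no model for the regression surface [Cleveland and Devlin (1988), Fan (1993)]. Its weakness is the number of predictors. With two derivatives in dimension $d$, the best rate for squared error is $n^{-4/(4+d)}$ [Stone (1982)]. Structured methods such as interaction splines and MARS do better when few variables act together [Friedman (1991), Stone (1994)]. The corresponding device in local regression is the bandwidth matrix, which stretches the window along directions in which the surface does not bend. This paper studies how much that device can achieve.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with
$$Y_i=m(X_i)+v^{1/2}(X_i)\varepsilon_i .$$
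The $X_i$ have density $f$ on $Q=[-1,1]^d$. The $\varepsilon_i$ have mean 0 and variance 1 and are independent of the $X_i$. For a positive definite matrix $H$, the local linear estimator $\widehat m(x;H)$ is the value of $\alpha$ in the solution of
$$\text{minimize}\quad \sum_{i=1}^n\{Y_i-\alpha-\beta^T(X_i-x)\}^2K\{H^{-1/2}(X_i-x)\}. \tag{1.1}$$
Ruppert and Wand (1994) proved that its conditional mean squared error at an interior point has leading terms
$$\tfrac14\mu_2(K)^2\operatorname{tr}^2\{H\mathcal H_m(x)\}+n^{-1}|H|^{-1/2}R(K)v(x)/f(x), \tag{1.2}$$
where $\mathcal H_m$ is the Hessian of $m$, and $\mu_2(K)$ and $R(K)$ are kernel constants. They require $H$ to have a bounded condition number. Under that restriction the shape of the window affects only the constants in (1.2).

Without the restriction, (1.2) promises much more. If $\mathcal H_m(x)$ has rank $r$, give $H$ the eigenvalue $h^2$ on its range and eigenvalues of order 1 on its null space. Then (1.2) becomes $h^4+(nh^r)^{-1}$, and $r$ replaces $d$. But such a window is too long for the Hessian at $x$ to describe it, since the null space can turn and the rank can change along it.

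To give bandwidth matrices every advantage, we study
$$R_n(m)=\int_{Q/2}\ \inf_H\ \operatorname{MSE}\{\widehat m(x;H)\mid X_1,\dots,X_n\}\,dx. \tag{1.3}$$
The infimum is over all $H$ for which (1.1) has a unique solution. Thus $H$ may depend on $x$, on the design and on $m$ itself. If the worst-case order of (1.3) over a class is $n^{-4/(4+k)}$, we call $k$ the *effective dimension*.

Call a function on $\mathbb R^d$ *locally $r$-variate* if every point has a neighborhood on which the function depends on at most $r$ coordinates. These coordinates may change from place to place. For $1\le r\le d$ we consider three nested classes of $C^2$ functions, each with $|m|\le1$ and $\|\mathcal H_m\|\le1$ inside $Q$. For a uniform design, and under the assumptions of Section 3, our results are as follows.

| Class | Condition on $m$ | Effective dimension |
|---|---|---|
| $\mathcal C_r$ | locally $r$-variate on $\mathbb R^d$ | exactly $\kappa(d,r)$ |
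| $\mathcal G_r$ | $\operatorname{rank}\mathcal H_m\le r$ on $\mathbb R^d$ | between $\kappa(d,r)$ and $r(r+1)/2$ |
| $\mathcal M_r$ | $\operatorname{rank}\mathcal H_m\le r$ inside $Q$ | between $\kappa(d,r)$ and $r(r+1)(2r+1)/2$ |

Here $\kappa(d,r)$ is an integer, defined in Section 3, which satisfies
$$\min(d,r^2)/400\le\kappa(d,r)\le\min\{d,\,r(r+1)/2\}.$$
The minimax rate over $\mathcal C_r$ corresponds to dimension $r$. The loss already appears in small cases. With nine predictors, of which at most four act near any point, the best bandwidth matrices give no better worst-case rate than a scalar bandwidth.

Earlier work has mainly described situations in which bandwidth matrices help. Terrell and Scott (1992) and Wand and Jones (1993) treat density estimation. Lafferty and Wasserman (2008) use diagonal matrices to remove irrelevant variables. Conn and Li (2019) and Moriyama (2026) obtain low-dimensional rates in multi-index models, where the relevant subspace is fixed. Kokot, Hemmady, Thiyageswaran and Meila (2026) and Wu and Maggioni (2026) allow it to vary along a manifold. We impose no regularity on the null spaces and no constancy of the rank. We know of no earlier dimension-free bound for (1.3) under these conditions, nor of a lower bound showing that it can exceed the rate suggested by the rank.

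Section 2 contains the geometry behind the upper bounds. Section 3 gives the upper and lower bounds for (1.3). Section 4 estimates $\kappa(d,r)$ and makes the comparison with the minimax rate.

The idea common to these sections is that two counts must be distinguished. The rank counts the directions in which $m$ bends near a point. A window needs the number of directions that must be held fixed to keep $m$ from bending anywhere along it. The second count can be of the order of the square of the first.

## 2. Flat pieces of functions with low-rank Hessians

Let $B(x,\rho)$ be the open Euclidean ball and $\bar B(x,\rho)$ its closure. A *flat* is a translate of a linear subspace.

**THEOREM 2.1.** (i) *Let $m\in C^2(\mathbb R^d)$ satisfy $\operatorname{rank}\mathcal H_m\le r$ everywhere. For every $x$ there is a subspace $W$ of codimension at most $r(r+1)/2$ such that $m$ is affine on $x+W$.*

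(ii) *Let $m\in C^2\{B(x,\rho)\}$ satisfy $\operatorname{rank}\mathcal H_m\le r$ on that ball. There is a subspace $W$ of codimension at most $r(r+1)(2r+1)/2$ such that $m$ is affine on $(x+W)\cap B(x,6^{-r}\rho)$.*

**REMARK 1.** At a point of maximal rank, codimension $r$ suffices by the classical Lemma 2.1 below. By compactness, it also suffices at limits of such points, and hence everywhere if $m$ is real analytic. Theorem 2.1 is new for the remaining points. The quadratic order in (i) cannot be improved (Remark 4).

The first lemma is due to Chern and Lashof (1957) and Hartman and Nirenberg (1959). We include a short proof.

**LEMMA 2.1.** *Let $\Omega$ be open and convex, and let $m\in C^2(\Omega)$ satisfy $\operatorname{rank}\mathcal H_m\le r$. If $\mathcal H_m(y)$ has rank $r$ and null space $V$, then $\mathcal H_m$ has null space $V$ at every point of $(y+V)\cap\Omega$.*

**PROOF.** Take $y=0$ and use coordinates $(s,t)\in V^\perp\times V$. Near a point where $m_{ss}$ is invertible, the equation $m_s(s,t)=p$ has a $C^1$ solution $s=\phi(p,t)$. The function $\psi(p,t)=m(\phi,t)-p^T\phi$ has $\psi_p=-\phi$ and $\psi_t=m_t(\phi,t)$, so it is $C^2$. The rank condition gives
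$$\psi_{tt}=m_{tt}-m_{ts}m_{ss}^{-1}m_{st}=0. \tag{2.1}$$
Hence $\psi$, $\phi$ and $\phi_p=m_{ss}^{-1}$ are locally affine in $t$, and $\phi_t=-m_{ss}^{-1}m_{st}$ is locally constant in $t$.

It follows that the set of points of $V\cap\Omega$ at which $m_{ss}$ is invertible and $m_{st}=0$ is relatively open, and that $m_{ss}^{-1}$ is locally affine on it. This set contains $0$. Suppose that a segment from $0$ in $V\cap\Omega$ has a first point outside the set. The affine function $m_{ss}^{-1}$ has a finite limit there, so $m_{ss}$ is invertible at that point. Also $m_{st}=0$ there by continuity, which is a contradiction. Finally, (2.1) gives $m_{tt}=0$ on $V\cap\Omega$. □

We call $y+V$ a *leaf*. By the lemma, distinct leaves do not meet in $\Omega$. We also use the following fact of linear algebra.

(2.2) If a symmetric matrix $A$ has rank at most $r$, and its quadratic form restricted to a subspace $W$ has rank $r$, then $A$ has rank $r$ and $W+\ker A=\mathbb R^d$.

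Indeed, the restricted form factors through $W/(W\cap\ker A)$, so this quotient has dimension at least $r$.

In a ball, leaves may cross outside the domain. The next lemma handles this case.

**LEMMA 2.2.** *Let $F_1,\dots,F_J$ be flats of codimension $r$, none containing $0$ and no two meeting in $B(0,1)$. There is a subspace $W$ of codimension at most $3r^2$ that meets none of them in $\bar B(0,1/6)$.*

**PROOF.** If $d\le3r^2$, take $W=\{0\}$. Assume $d>3r^2$, and let $V_j$ be the subspace parallel to $F_j$.

*A random subspace that misses each flat half the time.* Put $a_{ij}=1$ if $V_i\cap F_j\cap\bar B(0,1/3)$ is empty, and $a_{ij}=0$ otherwise. Then $a_{jj}=1$. Suppose $a_{ij}=a_{ji}=0$, and choose $z\in V_i\cap F_j$ and $z'\in V_j\cap F_i$ of norm at most $1/3$. Then $z+z'\in F_i\cap F_j\cap B(0,1)$, which is impossible. Thus $a_{ij}+a_{ji}\ge1$ for all $i,j$.

Consequently $\sum_{i,j}\nu_i\nu_ja_{ij}\ge\frac12$ for every probability vector $\nu$. By the minimax theorem there is a probability vector $\mu$ with $\sum_i\mu_ia_{ij}\ge\frac12$ for all $j$. Draw $i$ from $\mu$, and then draw a subspace $V$ uniformly from a small neighborhood of $V_i$. Missing a compact set is an open condition, so for small enough neighborhoods
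$$\Pr\{V\cap F_j\cap\bar B(0,1/3)=\varnothing\}\ge\tfrac12\qquad\text{for all }j. \tag{2.3}$$
The law of $V$ has a bounded density with respect to the uniform law on subspaces of codimension $r$.

*An extremal matrix.* Let the columns of the $d\times r$ matrix $U$ be an orthonormal basis of $V^\perp$. Put $\theta=1/(3r)$ and
$$\Phi(H)=\theta\log|H|-E\log|U^THU|,\qquad 0<H\le I .$$
If the columns of $O$ are $r$ leading orthonormal eigenvectors of $H$, then
$$|U^THU|\ge|H|^{r/d}\det(O^TU)^2 .$$
The nonnegative variable $-\log\det(O^TU)^2$ has a finite mean under the uniform law, and that mean does not depend on $O$. Hence $\Phi(H)\le(\theta-r/d)\log|H|+C$. Since $\theta>r/d$, the function $\Phi$ attains its maximum at some positive definite $H\le I$.

Let $P$ be the orthogonal projection onto $H^{1/2}V^\perp$. For symmetric $S$, the derivative of $\Phi\{H^{1/2}(I+\tau S)H^{1/2}\}$ at $\tau=0$ is $\operatorname{tr}\{S(\theta I-EP)\}$. Every $S\le0$ is a feasible direction, so
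$$EP\le\theta I. \tag{2.4}$$
Let $W=\ker(I-H)$. The projection $S$ onto $W^\perp$ is also a feasible direction. Therefore $\theta\operatorname{codim}W\le\operatorname{tr}(S\,EP)\le r$, that is, $\operatorname{codim}W\le3r^2$.

*The subspace $W$ misses the flats.* Suppose that $w\in W\cap F_j$ and $\|w\|\le1/6$. Let $P_j$ be the projection onto $H^{1/2}V_j^\perp$. By (2.4), $E\operatorname{tr}(PP_j)\le1/3$, so $\operatorname{tr}(PP_j)<3/4$ with probability at least $5/9$. Fix a $V$ for which both this inequality and the event in (2.3) hold.

On the range of $P_j$, the operator $T=P_j(I-P)P_j$ has eigenvalues at least $1/4$. The vector $\zeta=(I-P)T^{-1}P_jw$ satisfies
$$P\zeta=0,\qquad P_j\zeta=P_jw,\qquad \|\zeta\|^2=(P_jw)^TT^{-1}P_jw\le4\|w\|^2 .$$
Put $z=H^{1/2}\zeta$. The first relation gives $z\in V$. Since $H^{1/2}w=w$, the second gives $z-w\in V_j$, so $z\in F_j$. The third gives $\|z\|\le1/3$. This contradicts the choice of $V$. □

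The first step uses the game-theoretic lemma for tournaments of Fisher and Ryan (1992). Ben-David, Hatami and Tal (2017) prove a related bound for Boolean subcubes. The extremal matrix is a constrained relative of the scatter matrix of Tyler (1987) and the transformation of Forster (2002).

**PROOF OF THEOREM 2.1.** Both parts are proved by induction on $r$. The case $r=0$ is trivial, and we may assume that rank $r$ is attained.

(i) Let $F$ be a leaf, parallel to $V$. Suppose that $\mathcal H_m(y)$ restricted to $V$ has rank $r$ for some $y$. By (2.2), $y$ lies on a leaf that meets $F$. The two leaves then coincide, so $\ker\mathcal H_m(y)=V$ and the restricted form is zero, a contradiction. Thus the restriction of $m$ to $x+V$ has Hessian of rank at most $r-1$ everywhere. Applying the induction hypothesis within $x+V$ gives total codimension at most $r+r(r-1)/2$.

(ii) Take $x=0$ and $\rho=1$. Since $\sum_{j\le r}3j^2=r(r+1)(2r+1)/2$, it is enough to find a subspace $W$ of codimension at most $3r^2$ such that $m$ restricted to $W\cap B(0,1/6)$ has Hessian of rank at most $r-1$. This is trivial if $d\le3r^2$. If a leaf contains $0$, that leaf will do.

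Otherwise consider the compact space of subspaces of codimension exactly $3r^2$. For a leaf $F$ parallel to $V$, let $\mathcal W_F$ consist of those $W$ that satisfy $W+V=\mathbb R^d$ and meet $F$ in $B(0,1/6)$. This set is open, because transversal intersections persist under small perturbations. By Lemma 2.2, no finite collection of the sets $\mathcal W_F$ covers the space. Hence some $W$ belongs to none of them. By (2.2), this $W$ has the required property. □

The induction in (i) parallels the standard quadratic bound for decision trees in terms of unambiguous certificates, the query analog of an argument of Yannakakis (1991).

## 3. Conditional mean squared error bounds

We make the following assumptions.

(A1) The kernel is $K(u)=K_0(\|u\|)$, where $K_0$ is continuous and nonincreasing, $K_0(0)>0$ and $K_0(t)=0$ for $t\ge1$.

(A2) On $Q$, the density $f$ is Lipschitz and bounded away from zero, and $v$ lies between two positive constants.

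Positive constants $c$ and $C$ may depend on $d,r,K,f$ and $v$, but not on $n,m,x$ or $H$.

For a function $M$ on $\mathbb R^d$, let $c(M,x)$ be the smallest size of a set $S$ of coordinates such that $M$ is constant on $\{y:y_i=x_i\text{ for all }i\in S\}$. In complexity theory this is called the certificate complexity of $M$ at $x$. Define
$$\kappa(d,r)=\max\{c(M,x):\ M\in C^2(\mathbb R^d)\text{ is locally }r\text{-variate},\ x\in\mathbb R^d\}.$$
Clearly $1\le\kappa(d,r)\le d$.

**THEOREM 3.1.** *Assume* (A1) *and* (A2). *Let $(\mathcal F,k)$ be one of the pairs*
$$\big(\mathcal C_r,\ \kappa(d,r)\big),\qquad \big(\mathcal G_r,\ \min\{d,\tfrac12r(r+1)\}\big),\qquad\big(\mathcal M_r,\ \min\{d,\tfrac12r(r+1)(2r+1)\}\big).$$
*There are events $\mathcal A_n$, depending only on the design and having probability at least $1-1/n$, such that for all large $n$*
$$\sup_{m\in\mathcal F}E\{R_n(m)1_{\mathcal A_n}\}\le Cn^{-4/(4+k)} .$$
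*For $\mathcal C_r$ this remains true if $H$ is required to be diagonal.*

**THEOREM 3.2.** *Assume* (A1) *and* (A2), *with $f$ uniform, and let $\kappa=\kappa(d,r)$. For all large $n$ there is an $m_n\in\mathcal C_r$ such that, with probability at least $1-1/n$,*
$$R_n(m_n)\ge cn^{-4/(4+\kappa)} .$$
*The same holds for the Nadaraya–Watson estimator.*

**REMARK 2.** Theorem 3.2 concerns the exact conditional bias. It therefore allows for the cancellation that occurs in (1.2) when the Hessian is indefinite. It also covers matrices learned from an independent sample, by any method. It does not cover matrices that depend on the responses being smoothed.

Both proofs need control of the design that is uniform over ellipsoids of every shape. Let $P$ and $P_n$ now denote the design distribution and its empirical version. Fix a Borel set $\Gamma$, and let $\mathcal S$ consist of all ellipsoids, their intersections with half-spaces and their intersections with $\Gamma$. The VC dimension of $\mathcal S$ is bounded in terms of $d$. We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] in the following form. For each $\eta\in(0,1/2)$ there is a $C_\eta$ such that, with probability at least $1-1/n$,
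$$|P_n(S)-P(S)|\le\eta P(S)+C_\eta n^{-1}\log n\qquad\text{for all }S\in\mathcal S. \tag{3.1}$$

Write $K_{x,H}(y)=K\{H^{-1/2}(y-x)\}$, and let $G=\{x+H^{1/2}\bar B(0,1)\}\cap Q$ be the window. Let $\lambda$ be an affine function with $|\lambda|\le1$ on $G$. Expressing $K_{x,H}$ and the powers of the positive and negative parts of $\lambda$ through their level sets, we see that (3.1) implies, for large $n$,
$$|(P_n-P)(K_{x,H}\lambda^j)|\le C\eta\operatorname{vol}(G),\qquad j=0,1,2, \tag{3.2}$$
simultaneously for all such $x,H,\lambda$ with $\operatorname{vol}(G)\ge n^{-1}\log^2n$. Here $C$ does not depend on $\eta$.

**PROOF OF THEOREM 3.1.** Let $\mathcal A_n$ be the event (3.1), with $\Gamma=\varnothing$ and $\eta$ a small constant. Put $\rho=6^{-r}/4$ and $h=n^{-1/(4+k)}$, and assume $h\le\rho$.

Fix $m\in\mathcal F$ and $x\in Q/2$. By Theorem 2.1, or by the definition of $\kappa$, there is a subspace $W$ of codimension $k$ such that $m$ is affine on $(x+W)\cap\bar B(x,\rho)$. For $\mathcal C_r$ it can be taken to be a coordinate subspace. Give $H$ the eigenvalue $h^2$ on $W^\perp$ and $\rho^2$ on $W$. Set $N=n|H|^{1/2}=nh^k\rho^{d-k}$, $u_i=H^{-1/2}(X_i-x)$ and
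$$S_n=N^{-1}\sum_{i=1}^nK(u_i)\begin{bmatrix}1\\u_i\end{bmatrix}\begin{bmatrix}1&u_i^T\end{bmatrix}.$$
The ellipsoid lies inside $Q$, so $ES_n\ge cI$. By (3.2), $S_n\ge cI/2$ on $\mathcal A_n$. Since $K^2\le K_0(0)K$, the conditional variance is at most $C/N$ on $\mathcal A_n$.

For the bias, write $u=u'+u''$ with $u'\in W^\perp$ and $u''\in W$. Put
$$g(u'')=\nabla m(x+\rho u'')-\nabla m(x),\qquad f_0(u)=f(x+\rho u'').$$
Then $\|g\|\le1$ on the unit ball. There is a $\bar g\in W^\perp$, with $\|\bar g\|\le C$, such that
$$\int K(u)f_0(u)\,u'u'^T\{g(u'')-\bar g\}\,du=0. \tag{3.3}$$
On the unit ball, $m(x+\rho u'')+hu'^T\{\nabla m(x)+\bar g\}$ is an affine function of $u$, equal to $m(x)$ at $u=0$. Let $\Delta(u)$ be $m(x+H^{1/2}u)$ minus this function. Taylor's theorem in the variable $u'$ gives
$$\Delta(u)=hu'^T\{g(u'')-\bar g\}+O(h^2). \tag{3.4}$$
Local linear fitting reproduces affine functions, so the conditional bias is the first entry of $S_n^{-1}b_n$, where
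$$b_n=N^{-1}\sum_{i=1}^nK(u_i)\Delta(u_i)\begin{bmatrix}1\\u_i\end{bmatrix}.$$

In the integral for $Eb_n$, replacing $f(x+H^{1/2}u)$ by $f_0(u)$ costs $O(h^2)$, because $f$ is Lipschitz and $\Delta=O(h)$. The leading term of (3.4) then integrates to zero. Against $1$ and $u''$ this is because it is odd in $u'$, and against $u'$ it is because of (3.3). Thus $\|Eb_n\|\le Ch^2$. Also $E\|b_n-Eb_n\|^2\le Ch^2/N$. Therefore
$$E\big[1_{\mathcal A_n}\operatorname{MSE}\{\widehat m(x;H)\mid X_1,\dots,X_n\}\big]\le C(h^4+N^{-1})\le Cn^{-4/(4+k)} .$$
The same bound holds for the infimum over $H$. Integrating over $x$ completes the proof. □

For the lower bound we construct a nonnegative function that vanishes on a set of substantial volume, but is of order $h^2$ on a fixed fraction of every large window around a point of that set.

**LEMMA 3.1.** *Let $0<\epsilon<1/2$ and $\kappa=\kappa(d,r)$. There are positive constants $c_0,c_1,C_1$, depending only on $d,r$ and $\epsilon$, with the following property. For each $0<h\le1$ there are a nonnegative $m\in\mathcal C_r$ and a set $Z\subset\epsilon Q$, of at least half the volume of $\epsilon Q$, on which $m=0$. With $\Gamma=\{m\ge c_0h^2\}$,*
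$$\operatorname{vol}(G\cap\Gamma)\ge c_1\operatorname{vol}(G)$$
*for every measurable $G\subset Q$ that is star-shaped about a point of $Z$ and has $\operatorname{vol}(G)\ge C_1h^\kappa$.*

**PROOF.** *Construction.* Take a locally $r$-variate $M\in C^2(\mathbb R^d)$ with $c(M,0)=\kappa$. For each set $S$ of $\kappa-1$ coordinates, there is a point $z^S$ that vanishes on $S$ and has $M(z^S)\ne M(0)$. Replacing $M$ by a multiple of $\{M-M(0)\}^2$, we may assume that
$$M\ge0,\qquad M(0)=0,\qquad M(z^S)\ge1\ \text{ for all }S.$$

Let $\Sigma$ be the finite set consisting of $0$ and all entries of the points $z^S$. Let $\omega_{ij}$, $1\le i\le d$, $j\in\mathbb Z$, be independent. Each equals $0$ with probability $1-\gamma$ and is otherwise uniform on $\Sigma\setminus\{0\}$. Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_j\chi(t-j)=1$. Define
$$\xi_i(t)=\sum_j\omega_{ij}\chi(t/h-j),\qquad m(x)=c_0h^2M\{\xi_1(x_1),\dots,\xi_d(x_d)\}.$$
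Every realization of $m$ is locally $r$-variate. Since $\xi_i$, $h\xi_i'$ and $h^2\xi_i''$ are uniformly bounded, $m\in\mathcal C_r$ if $c_0$ is small.

The value $\xi_i(t)$ depends only on $\omega_{ij}$ and $\omega_{i,j+1}$, where $j=\lfloor t/h\rfloor$, and it equals $\sigma$ when both equal $\sigma$. In particular, $\Pr\{\xi_i(t)\ne0\}\le2\gamma$.

*Good points.* Call $x$ *$i$-good* if $\xi_i(x_i)=0$ and the set $\{\xi_i\ne0\}$ occupies a fraction at most $1/(4d)$ of every subinterval of $[-1,1]$ with endpoint $x_i$. Call $x$ *good* if it is $i$-good for every $i$. By the Hardy–Littlewood maximal inequality, the values $x_i\in[-1,1]$ that fail this test have expected measure at most $4\gamma(1+8d)$. Fix $\gamma$ so small that the expected fraction of good points in $\epsilon Q$ is at least $3/4$.

*Segments from a good point.* Let $p=\min_{\sigma\in\Sigma}\Pr(\omega_{ij}=\sigma)^{2d}$. For $x,y\in Q$, put $x(\tau)=x+\tau(y-x)$. Say that $y$ is *visible* from $x$ if the set $\{\tau\in[\frac12,1]:x(\tau)\in\Gamma\}$ has measure less than $p/8$.

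Fix $x$ and $y$. Let $S$ index the $\kappa-1$ smallest of the numbers $|y_i-x_i|$, and let $D$ be the next smallest. Condition on the $\xi_i$ with $i\in S$, and suppose that $x$ is $i$-good for these $i$. Then
$$J=\{\tau\in[\tfrac12,1]:\ \xi_i(x_i(\tau))=0\text{ for all }i\in S\}$$
has measure at least $1/4$. Let $I(\tau)$ be the indicator that $\xi_i(x_i(\tau))=z_i^S$ for all $i\notin S$. This process is independent of the conditioning, and $EI(\tau)\ge p$. If $\tau\in J$ and $I(\tau)=1$, then $x(\tau)\in\Gamma$.

Suppose that $D\ge4h$, and put $\del=2h/D$. Values of $I$ at times spaced $\delta$ apart are mutually independent. Moreover,
$$T=\int_J\{EI(\tau)-I(\tau)\}\,d\tau$$
is the average, over $s\in[0,\delta]$, of the sums $\delta\sum_j1_J(s+j\delta)(EI-I)(s+j\delta)$. Each sum has at most $1/\delta$ nonzero terms. Jensen's inequality and Hoeffding's lemma give $Ee^{tT}\le e^{t^2\delta/8}$ for all real $t$. Visibility requires $T>p/8$, which therefore has probability at most $\exp\{-p^2D/(64h)\}$. Enlarging the constant to cover $D<4h$, we obtain
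$$\Pr(x\text{ is good and }y\text{ is visible from }x)\le Ce^{-cD/h}. \tag{3.5}$$

*Choice of the realization.* The number $D$ equals $\max_{i\in S'}|y_i-x_i|$ for some set $S'$ of $\kappa$ coordinates. Summing over $S'$, the integral of (3.5) over $y\in Q$ is at most $C_2h^\kappa$. By Markov's inequality, the probability that $x$ is good and its visible set has volume greater than $4C_2h^\kappa$ is at most $1/4$. Hence, for some realization, at least half of $\epsilon Q$ consists of good points whose visible sets have volume at most $4C_2h^\kappa$. These points form $Z$, and $m=0$ on $Z$.

Finally, let $G\subset Q$ be star-shaped about $x\in Z$, with $\operatorname{vol}(G)\ge8C_2h^\kappa$. At least half of $G$ is not visible from $x$. The map $y\mapsto x+\tau(y-x)$ sends $G$ into itself and has Jacobian $\tau^d$. Thus
$$\frac p{16}\operatorname{vol}(G)\le\int_{1/2}^1\int_G1_\Gamma\{x+\tau(y-x)\}\,dy\,d\tau\le2^{d}\operatorname{vol}(G\cap\Gamma).\qquad\square$$

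**PROOF OF THEOREM 3.2.** We first show that, near the center of $Q$, the local linear weights are nonnegative for all windows that are not too small. This includes windows cut by the boundary.

Choose $a\in(0,1)$ with $K_0(a)>0$. Let $x\in\epsilon Q$, let $H$ be arbitrary and let $G$ be the window. By John's ellipsoid theorem, there are coordinates $u=A(y-x)$ in which $G$ contains a unit ball and lies in $\bar B(0,2d)$. Let $\nu$ be the probability measure on $Q$ with density proportional to $K_{x,H}$. This function is at most $K_0(0)$ on $G$ and at least $K_0(a)$ on $x+a(G-x)$. Hence
$$PK_{x,H}\ge c\operatorname{vol}(G),\qquad \operatorname{Cov}_\nu(u)\ge cI,$$
where $c$ depends only on $d$ and $K$.

The cube $Q'=x+(1-\epsilon)Q$ lies in $Q$, and by symmetry it contributes nothing to $E_\nu u$. Its dilation about $x$ by the factor $t=(1+\epsilon)/(1-\epsilon)$ contains $Q$. Since $K_{x,H}$ is nonincreasing along rays from $x$, we have $\nu(Q')\ge t^{-d}\ge1-2d\epsilon$. It follows that $\|E_\nu u\|\le4d^2\epsilon$.

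Write $\widehat m(x;H)=\sum_iw_iY_i$ and $\pi_i=K_{x,H}(X_i)/\sum_jK_{x,H}(X_j)$. Let $\bar u$ and $\widehat\Sigma$ be the mean and covariance of the points $u_i=A(X_i-x)$ under the weights $\pi_i$. The normal equations give
$$w_i=\pi_i\{1-\bar u^T\widehat\Sigma^{-1}(u_i-\bar u)\}.$$
By (3.2), $\bar u$ and $\widehat\Sigma$ are within $C\eta$ of their values under $\nu$. We can therefore fix $\epsilon$ and $\eta$, depending only on $d$ and $K$, such that on the event (3.1), for large $n$,
$$w_i\ge\pi_i/2\ \text{ for all }i,\quad\text{whenever }x\in\epsilon Q\text{ and }\operatorname{vol}(G)\ge n^{-1}\log^2n. \tag{3.6}$$

Now take $h=n^{-1/(4+\kappa)}$, and let $m_n$, $Z$ and $\Gamma$ be given by Lemma 3.1. Work on the event (3.1) for this $\Gamma$. Note that $nh^\kappa=h^{-4}$ is a positive power of $n$. Let $x\in Z$, and consider any $H$.

Suppose first that $\operatorname{vol}(G)<a^{-d}C_1h^\kappa$. By (3.1), the window contains at most $Cnh^\kappa$ observations. Since $\sum_iw_i=1$, the Cauchy–Schwarz inequality shows that the conditional variance is at least $c/(nh^\kappa)=ch^4$.

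Otherwise, the convex set $G'=\{x+aH^{1/2}\bar B(0,1)\}\cap Q$ has volume at least $a^d\operatorname{vol}(G)\ge C_1h^\kappa$. Lemma 3.1 and (3.1) give $P_n(G'\cap\Gamma)\ge c\operatorname{vol}(G)$ and $P_n(G)\le C\operatorname{vol}(G)$. Since $m_n\ge0$ and $m_n(x)=0$, inequality (3.6) shows that the conditional bias is at least
$$\frac12\sum_i\pi_im_n(X_i)\ge\frac{c_0h^2}{2}\,\frac{K_0(a)P_n(G'\cap\Gamma)}{K_0(0)P_n(G)}\ge ch^2 .$$

Thus the conditional mean squared error is at least $ch^4$ for every $H$ and every $x\in Z$. Integrating over $Z$ proves the theorem. For the Nadaraya–Watson estimator the argument applies with $w_i=\pi_i$. □

**REMARK 3.** The obstruction is not peculiar to ellipsoids. Let $w$ be a probability density on $Q$ that is nonincreasing along rays from $x\in Z$. An example is any mixture of uniform densities on convex cells containing $x$, as in an idealized forest with oblique splits. Such a $w$ is a mixture of uniform densities on its nested, star-shaped level sets. If half of the mixing mass falls on sets of volume at least $C_1h^\kappa$, then $\int wm-m(x)\ge c_0c_1h^2/2$. Otherwise $\int w^2\ge(4C_1h^\kappa)^{-1}$. The same trade-off between bias and variance therefore holds for all such weight functions.

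**REMARK 4.** The proof of Theorem 3.1 uses the rank condition only through the codimension of $W$. By Theorem 3.2, the codimension in Theorem 2.1(i) therefore cannot be reduced below $\kappa(d,r)$.

## 4. The size of the effective dimension

### 4.1. Bounds for $\kappa(d,r)$

**THEOREM 4.1.** *The function $\kappa(d,r)$ is nondecreasing in each argument and has the following properties.*

(i) $\kappa(d,r)\le\min\{d,\,r(r+1)/2\}$.

(ii) *If $r_1,\dots,r_j$ are positive integers with $r_1\cdots r_j\le r$, then $\kappa(d,r)\ge\min\{d,\prod_i(2r_i-1)\}$.*

(iii) *If $q$ is a positive integer with $q^2\le d$ and $7q\le r$, then $\kappa(d,r)>q^2/2$. Consequently $\kappa(d,r)\ge\min(d,r^2)/400$.*

**REMARK 5.** In particular, $\kappa(d,2)=3$ for $d\ge3$, so the rate over both $\mathcal C_2$ and $\mathcal G_2$ is exactly $n^{-4/7}$. Also $\kappa(3^j,2^j)=3^j$. For $d=3^j$, functions with only $d^{\log2/\log3}$ locally active variables can thus force the full $d$-dimensional rate.

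**REMARK 6.** The combinatorial ideas below come from elsewhere. The case $r=2$ is the arrangement of three families of rods familiar from lower bounds for space partitions [Paterson and Yao (1992)]. The composition in (ii) follows Nisan and Szegedy (1994). Part (iii) belongs to the theory of unambiguous disjunctive normal forms, in which Göös (2015) found a superlinear separation and Balodis, Ben-David, Göös, Jain and Kothari (2021) a nearly quadratic one. As far as we recall, a recent preprint of Pabbaraju removes their logarithms. We give complete constructions for real variables but claim no novelty for the underlying set systems.

**PROOF OF THEOREM 4.1.** Monotonicity is clear, since unused coordinates may be added. Part (i) follows by comparing Theorem 3.2 with the bound for $\mathcal G_r\supset\mathcal C_r$ in Theorem 3.1.

For the lower bounds, suppose that $\varnothing\ne A_l\subset T_l$, $l=1,\dots,L$, are sets of coordinates such that each $T_l$ has at most $r$ elements and
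$$A_l\cap T_{l'}\ne\varnothing\quad\text{or}\quad A_{l'}\cap T_l\ne\varnothing\qquad\text{whenever }l\ne l'. \tag{4.1}$$
Let $b$ be smooth and supported in $[-\frac13,\frac13]$, with $b(0)=1$. Let $s_l$ be positive integers such that $s_l\ne s_{l'}$ whenever $l\ne l'$ and $A_l$ meets $A_{l'}$. Put
$$M(z)=\sum_{l=1}^L\ \prod_{i\in A_l}b(z_i-s_l)\prod_{i\in T_l\setminus A_l}b(z_i). \tag{4.2}$$
By (4.1), the terms have disjoint closed supports, so $M$ is locally $r$-variate. We have $M(0)=0$, while $M=1$ at the point equal to $s_l$ on $A_l$ and to $0$ elsewhere. Hence $c(M,0)$ is at least the size of the smallest set that meets every $A_l$.

(ii) Take $2r-1$ coordinates indexed cyclically, with $A_l=\{l\}$, $T_l=\{l,\dots,l+r-1\}$ and $s_l=1$. Then (4.1) holds, and
$$M(0)=0,\qquad M(e)=1\ \text{ for every standard basis vector }e. \tag{4.3}$$
Property (4.3) forces $c(M,0)$ to equal the number of variables, and it survives restriction to a coordinate subspace.

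Suppose that $M_1$ and $M_2$ satisfy (4.3) and are locally $r_1$-variate and $r_2$-variate. Substitute copies of $M_2$, on disjoint sets of variables, for the arguments of $M_1$. The result satisfies (4.3) and is locally $r_1r_2$-variate. Iterating proves (ii).

(iii) Arrange $q^2$ coordinates in $q$ rows and $q$ columns. For each unordered pair of rows $\{i,j\}$, choose an independent uniform ordering of the columns. For a set $A$ of $\lceil q/2\rceil$ columns, let $\Pi_{ij}(A)$ be the initial segment of that ordering, up to and including the first element of $A$. For each pair $l=(i,A)$, define
$$A_l=\{i\}\times A,\qquad T_l=(\text{row }i)\ \cup\ \bigcup_{j\ne i}\{j\}\times\Pi_{ij}(A).$$
Condition (4.1) is immediate for two pairs in the same row. For $l=(i,A)$ and $l'=(j,A')$ with $i\ne j$, suppose that the first element of $A'$ comes no later than the first element of $A$ in the ordering for $\{i,j\}$. That element, taken in row $j$, lies in $A_{l'}\cap T_l$. The other case is symmetric.

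The length of $\Pi_{ij}(A)$ exceeds an integer $t$ with probability at most $2^{-t}$. For fixed $(i,A)$, the sum of the $q-1$ independent lengths is therefore stochastically at most the number of fair coin tosses needed for $q-1$ heads. By Hoeffding's inequality, it exceeds $6q$ with probability at most $e^{-4q/3}$. There are at most $q2^q$ pairs $(i,A)$, and $q2^qe^{-4q/3}<1$ for all $q\ge1$. So for some choice of orderings, every $T_l$ has at most $7q$ elements.

A set meeting every $A_l$ must contain more than $q/2$ coordinates from each row. Using (4.2) with distinct $s_l$ gives $\kappa(d,r)>q^2/2$.

For $r\ge7$, take $q=\min(\lfloor\sqrt d\rfloor,\lfloor r/7\rfloor)\ge\frac12\min(\sqrt d,r/7)$ to obtain the last assertion. For $r<7$ it follows from $\kappa\ge1$. □

### 4.2. Comparison with the minimax rate

It remains to check that the loss over $\mathcal C_r$ is due to the method and not to the class. This follows from the dimension reduction principle of Stone (1994), once we see that locally $r$-variate functions have no interactions of order above $r$.

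**THEOREM 4.2.** *Assume* (A2), *with $f$ uniform. There is an estimator $\widetilde m$, linear in the responses, such that*
$$\sup_{m\in\mathcal C_r}E\int_Q(\widetilde m-m)^2\le Cn^{-4/(4+r)} .$$

**PROOF.** Consider the mixed difference of $m\in\mathcal C_r$ over a box whose sides lie along $r+1$ or more distinct coordinates. Subdivide the box until each piece lies in a neighborhood where $m$ depends on at most $r$ coordinates. The mixed difference vanishes on each piece and is additive, so it is zero.

Write $x_S$ for $x$ with the coordinates outside $S$ set to zero. By inclusion–exclusion,
$$m(x)=\sum_S\ \sum_{S'\subset S}(-1)^{\#(S\setminus S')}m(x_{S'}).$$
The inner sum is a mixed difference, so it vanishes when $S$ has more than $r$ elements. Thus $m$ is a fixed linear combination of functions $m(x_S)$ of at most $r$ variables.

Multilinear interpolation on a grid of mesh $h$ approximates each of these functions uniformly on $Q$ to within $Ch^2$. The interpolants lie in one linear space, independent of $m$, of dimension at most $Ch^{-r}$. Let $\{\varphi_j\}$ be an orthonormal basis of this space in $L^2(f)$, and put
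$$\widetilde m=\sum_j\Big\{n^{-1}\sum_iY_i\varphi_j(X_i)\Big\}\varphi_j .$$
Each coefficient is unbiased and has variance at most $(1+\sup v)/n$. The risk is therefore at most $C(h^4+n^{-1}h^{-r})$. Take $h$ of order $n^{-1/(4+r)}$. □

For Gaussian errors this rate is minimax by Stone (1982), since $\mathcal C_r$ contains all suitably bounded $C^2$ functions of the first $r$ coordinates. Theorem 4.1(ii) gives $\kappa(d,r)\ge\min(d,2r-1)>r$ whenever $2\le r<d$. In all these cases, local linear regression with oracle bandwidth matrices misses the minimax rate by a power of $n$.

**REMARK 7 (What is not settled).** The upper bounds are for oracle matrices, and their constants depend on $d$. We do not give a data-driven selector. Over $\mathcal M_r$, our bounds for large $d$ are of orders $r^2$ and $r^3$, and we do not know the true order. We have not treated the minimax risk over $\mathcal G_r$ or $\mathcal M_r$. Finally, the lower bound uses the positivity in (3.6), so it does not apply as it stands to local polynomials of degree two or more.
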